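# How many perfect DAGs does a decomposable context-specific model need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alexandr, Duarte and Vill proved that the prime ideal of a balanced CStree is generated by finitely many perfect DAGs, each attached to a context. We determine how large this collection must be, for $p$ variables with $q\ge 2$ values each. If at most $q$ context DAGs define the model in the open simplex, then $2^qp$ perfect DAGs generate its ideal. With $q+1$ defining DAGs, exponentially many can be necessary. With $k$ defining DAGs, the largest possible growth rate in $p$ is $q^{(1-\Theta(1/k))p}$, for fixed $q$ and large $k$. Over all balanced CStrees with $p\ge5$, the maximum number needed is exactly $q^{p-2}$. Finally, the known construction, which takes one DAG per minimal context, can produce $(1-o(1))(q+1)^{p-1}$ DAGs for a model of dimension $p(\log p)^{O(1)}$.

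## 1. Introduction

A decomposable graphical model is described by one perfect DAG. This graph defines the model among positive distributions, and its saturated independence statements also generate the prime ideal of the model, giving a Markov basis [Do, GMS].

CStrees [DS1] extend DAG models by allowing independence to hold only in certain contexts. The models of balanced CStrees are the *decomposable context-specific models* of Alexandr, Duarte and Vill [ADV]. Those authors found a balanced CStree on four variables with a non-perfect minimal context DAG. They then proved that, after repeated moralization, the minimal context DAGs of any balanced CStree form a finite collection of perfect DAGs that generates its prime ideal.

**Main question.** How small can such a collection be made?

Throughout, there are $p\ge 2$ variables, each with $q\ge2$ values, and asymptotic constants may depend on $q$. For a balanced CStree $\mathcal T$, let $\alpha(\mathcal T)$ be the least number of perfect context DAGs that generate its prime ideal. One might hope that $\alpha(\mathcal T)$ is small whenever a few DAGs define the model among positive distributions. Our first theorem locates the point where this fails.

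**Theorem 1.1.**

1. If the model of a balanced CStree $\mathcal T$ is defined by at most $q$ context DAGs, then $\alpha(\mathcal T)\le 2^qp$.
2. For every even $p\ge4$, some balanced CStree has a model defined by $q+1$ context DAGs and has $\alpha(\mathcal T)\ge q^{p/2-1}$.
3. If the model of a balanced CStree $\mathcal T$ is defined by $k\ge1$ context DAGs, then $\alpha(\mathcal T)\le 2p\,q^{(1-1/(50k))p}$.
4. For all $d,t\ge1$, some balanced CStree on $p=t(d+1)+q^d+2$ variables has a model defined by $qd+3$ context DAGs and has $\alpha(\mathcal T)\ge q^{dt}$.

The lower bounds hold for the number of distinct contexts in any set of context-specific independence (CSI) statements that generates the ideal.

Thus three DAGs can define a binary model whose Markov basis needs exponentially many contexts. Let $\alpha_k(p)$ be the largest value of $\alpha$ over models defined by at most $k$ context DAGs. For $k\ge q+3$, parts (3) and (4) give

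$$1-\frac{q}{k-2}\ \le\ \limsup_{p\to\infty}\frac{\log_q\alpha_k(p)}{p}\ \le\ 1-\frac1{50k}.$$

When $k$ is unrestricted, the answer is exact.

**Theorem 1.2.** Every balanced CStree has $\alpha(\mathcal T)\le q^{p-2}$. For every $p\ge5$, equality holds for a balanced CStree whose model cannot even be defined by fewer context DAGs.

The collection in [ADV] is indexed by the minimal contexts, and it can be far larger than this.

**Theorem 1.3.** A CStree has at most $(q+1)^{p-1}$ minimal contexts. For all large $p$, there is a balanced CStree with $p(\log p)^{O(1)}$ stages and $(1-O(1/\log p))(q+1)^{p-1}$ minimal contexts.

Examples with arbitrarily many minimal contexts are noted in [ADV], but we know of no earlier sharp bounds. The closest quantitative work concerns Boolean functions. For the independence of one fixed pair of binary variables given all the others, the minimal contexts are prime implicants. Their maximum number is $\Omega(3^p/p)$ and $O(3^p/\sqrt p)$ [DF, CM], so one pair cannot give Theorem 1.3. We borrow the two-sided counting test from that work.

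Section 2 fixes notation and Section 3 collects tools. Sections 4 and 5 prove the lower and upper bounds of Theorem 1.1. Sections 6 and 7 prove Theorems 1.2 and 1.3.

## 2. Preliminaries

**2.1. CStrees.** Outcomes are elements of $[q]^p$. A *context* is a partial outcome $x_C\in[q]^C$, where $C\subseteq[p]$. For each variable $v$, a CStree $\mathcal T$ partitions $[q]^{v-1}$ into *stages*. Each stage consists of all extensions of a context $x_P$ with $P\subseteq[v-1]$, and we denote it by $(v,x_P)$. An outcome lies in this stage if it extends $x_P$.

Each stage has $q$ labels, one for each value of $X_v$. The model $\mathcal M(\mathcal T)$ consists of the positive distributions for which the conditional distribution of $X_v$ given its predecessors is constant on each stage. Its dimension is $q-1$ times the number of stages.

For a vertex $u$ of the tree, the interpolating polynomial $t(u)$ is the sum, over paths from $u$ to a leaf, of the products of their labels. The tree is *balanced* if
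$$t(ua)\,t(u'b)=t(ub)\,t(u'a)$$
for all $u,u'$ in a common stage and all $a,b\in[q]$.

**2.2. Ideals and statements.** Let $I_{\mathcal T}=\ker\psi_{\mathcal T}\subseteq\mathbb R[p_x:x\in[q]^p]$ be the homogeneous vanishing ideal of the model. Its zeros in the open simplex are exactly $\mathcal M(\mathcal T)$.

**Theorem 2.1** ([DG, Theorem 10]). If $\mathcal T$ is balanced, then $I_{\mathcal T}$ is the kernel of the monomial map sending $p_x$ to the product of the labels of $x$, with no relations imposed on the labels.

The polynomials of a CSI statement $X_A\perp\!\!\!\perp X_B\mid X_S,x_C$ are the $2\times2$ minors of the matrices $(p_{x_Ax_Bx_Sx_C+})_{x_A,x_B}$, one matrix for each $x_S$. Here $+$ denotes summation over the remaining variables. The statement is *saturated* if there are no remaining variables, and *valid* if its minors lie in $I_{\mathcal T}$.

Let $\mathcal J(\mathcal T)$ be the closure of the stage statements $X_v\perp\!\!\!\perp X_{[v-1]\setminus P}\mid x_P$ under the CSI axioms [ADV, §2.5]. These are the graphoid axioms within a context and two further rules. *Specialization* fixes the values of conditioning variables. *Absorption* moves variables from the context to $S$ when the statement holds for all their values. Every member of $\mathcal J(\mathcal T)$ is valid.

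A context $x_C$ is *minimal* if some statement $X_A\perp\!\!\!\perp X_B\mid X_S,x_C$ lies in $\mathcal J(\mathcal T)$, while $X_A\perp\!\!\!\perp X_B\mid X_{S\cup T},x_{C\setminus T}$ does not for any nonempty $T\subseteq C$. One such statement suffices, as in the examples of [ADV].

**2.3. Context DAGs.** A *context DAG* is a context $x_C$ together with a DAG on $[p]\setminus C$. It is *perfect* if every parent set is a clique. Its statements are its d-separations, asserted in the context $x_C$.

A family of context DAGs *defines* $\mathcal M(\mathcal T)$ if the positive distributions satisfying its statements are exactly $\mathcal M(\mathcal T)$. It *generates* $I_{\mathcal T}$ if the minors of its statements do. A generating family is also defining.

## 3. CStrees and DAGs

For an outcome $x$, write $\mathrm{pa}_v(x)=P$ if $x$ lies in the stage $(v,x_P)$. Let $G_x$ be the DAG with these parent sets. Conversely, sets $\mathrm{pa}_v(x)\subseteq[v-1]$ determine a CStree provided that $\mathrm{pa}_v(y)=\mathrm{pa}_v(x)$ whenever $y$ agrees with $x$ on $\mathrm{pa}_v(x)$.

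We claim no novelty for the tools in this section. The first is a pointwise form of the theorem of Duarte and Solus that a DAG is perfect exactly when its tree is balanced [DS2].

**Lemma 3.1.** A CStree is balanced if and only if every $G_x$ is perfect. In that case each stage $s=(v,x_P)$ determines a partition $[p]\setminus P=D(s)\sqcup E(s)$ with the following property. For every $y$ in $s$, the set $D(s)$ consists of $v$ and its descendants in $G_y$, and no edge of $G_y$ joins $D(s)$ to $E(s)$.

*Proof.* Suppose $i<v$ are nonadjacent parents of $j$ in $G_x$. Put $u=x_{[v-1]}$, and obtain $u'$ by changing coordinate $i$. Then $u,u'$ share a stage. Take $a=x_v$ and $b\ne a$. The label of $x$ for the variable $j$ occurs in $t(ua)$, but in neither $t(ub)$ nor $t(u'a)$. So the tree is not balanced.

Now suppose every $G_x$ is perfect. Start with $D=\{v\}$ and $E=[v-1]\setminus P$, and place the vertices $j>v$ in order. For $y$ in $s$, the clique $\mathrm{pa}_j(y)$ cannot meet both $D$ and $E$. Suppose it meets $D$ at $y$ but not at another $y'$ in $s$. Then the outcome equal to $y$ on $D$ and to $y'$ elsewhere lies in two different stages of $X_j$, which is impossible. So we put $j$ in $D$ if its parents always meet $D$, and in $E$ if they never do.

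This gives the partition. Within $s$, the labels of variables in $D$ depend only on $y_D$, and those of variables in $E$ depend only on $y_E$. Hence $t(ua)$ is a function of $u$ times a function of $a$, and the tree is balanced. ∎

**Lemma 3.2.** Let $\mathcal T$ be balanced.

(a) If $X_A\perp\!\!\!\perp X_B\mid X_S,x_C$ is valid and $x$ extends $x_C$, then every path from $A$ to $B$ in the skeleton of $G_x$ meets $S\cup C$.

(b) Let $[p]\setminus C=U\sqcup V$. If no $G_x$ with $x$ extending $x_C$ has an edge between $U$ and $V$, then $X_U\perp\!\!\!\perp X_V\mid x_C$ lies in $\mathcal J(\mathcal T)$.

*Proof.* (a) Otherwise take a shortest path avoiding $S\cup C$. It has no chord, and hence no collider. So all its vertices except one source have a parent on the path. Let $x'$ differ from $x$ exactly on the path, and choose conditional distributions as follows.

- A variable off the path always takes its value in $x$.
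- The source takes its values in $x$ and $x'$ with probability $1/2$ each.
- Any other path variable $v$ takes the value $x_v$ in the stage containing $x$, and $x'_v$ in all other stages.

The result is the uniform distribution on $\{x,x'\}$. It lies in the closure of the model and violates the statement.

(b) Put $U'=U\cap[v-1]$ and $V'=V\cap[v-1]$, and let $c$ be the restriction of $x_C$ to $[v-1]$. Suppose inductively that $X_{U'}\perp\!\!\!\perp X_{V'}\mid c$ has been derived.

The clique $\mathrm{pa}_v(x)$ misses $U$ or $V$. Mixing two outcomes as in Lemma 3.1 shows that one side, say $V$, is missed for every $x$ in the context. If $v\notin C$, we may take $V$ to be the side not containing $v$.

Weak union, specialization and absorption turn the stage statements into $X_v\perp\!\!\!\perp X_{V'}\mid X_{U'},c$. Contraction gives $X_{U'\cup\{v\}}\perp\!\!\!\perp X_{V'}\mid c$. If $v\in C$, weak union and specialization then move $v$ into the context. ∎

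Call a valid saturated statement $X_U\perp\!\!\!\perp X_V\mid X_S,x_C$ a *cut*. It is *trivial* if $V=\varnothing$. It *covers* the stage $(v,x_P)$ if $S\cup C=P$, the context $x_P$ extends $x_C$, and $v\in U\subseteq\{v,\dots,p\}$. Every stage $s$ is covered by its *own cut* $X_{D(s)}\perp\!\!\!\perp X_{E(s)}\mid x_P$.

A cut that covers a stage is expressed by one perfect context DAG. On $[p]\setminus C$, take all edges $i\to j$ with $i<j$ except those between $U$ and $V$. This DAG is perfect because $S$ precedes $U$. Its statements include the cut and follow from it.

The next lemma is a form of the generation theorems in [AD, ADV], proved with the swaps of [Do].

**Lemma 3.3.** If a family of cuts covers every stage of a balanced CStree, then it generates $I_{\mathcal T}$. In particular, $\alpha(\mathcal T)$ is at most the number of its nontrivial members.

*Proof.* By Theorem 2.1, $I_{\mathcal T}$ is spanned by binomials $\prod_i p_{x^i}-\prod_i p_{y^i}$ whose two sides have the same multiset of labels. Suppose $x^1$ and $y^1$ first differ at $v$. Some $x^i$ with $i\ne1$ carries the label of $y^1$ for $X_v$. It lies in the same stage of $X_v$ as $x^1$ and satisfies $x^i_v=y^1_v$.

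Take a cut covering that stage, and swap the $U$-coordinates of $x^1$ and $x^i$. This changes the binomial by a multiple of a minor of the cut, and makes $x^1$ agree with $y^1$ on $[v]$. Repeat until $x^1=y^1$, cancel this factor, and induct on the degree. ∎

## 4. Counterexamples

Our examples have an initial set of variables $Z$, followed by $u_0,u_1,w_1,\dots,w_t$. The DAG $G_x$ depends only on $x_Z$. The set $Z$ is a clique, and $u_0,u_1$ both have parent set $Z$. The parents of $w_i$ are a subset of $Z$ and at most one of $u_0,u_1$, which we call its *hub*. Such a CStree is balanced by Lemma 3.1.

**Proposition 4.1.** Suppose every $w_i$ has a hub at $z\in[q]^Z$. Let $Z'\subseteq Z$ be a set of coordinates, each of which can be changed in $z$ so that exactly one $w_i$ moves to the other hub and the rest keep theirs. Then every set of CSI statements generating $I_{\mathcal T}$ contains a statement with context $z_C$ for some $Z'\subseteq C\subseteq Z$.

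*Proof.* Define a linear functional $\Lambda$ on quadrics by
$$\Lambda(p_{z,1,1,y}\;p_{z,2,2,y'})=\prod_{i=1}^t(y'_i-y_i),\qquad y,y'\in[q]^t,$$
and by zero on all other monomials.

In the context $z$, Lemma 3.2(b) gives a cut separating $u_0$ and its children from $u_1$ and its children. Its minor containing $p_{z,1,\dots,1}\,p_{z,2,\dots,2}$ has $\Lambda=\pm1$. The generators are quadrics, so they span the quadrics of $I_{\mathcal T}$. Hence $\Lambda$ is nonzero on a minor of some generating statement $X_A\perp\!\!\!\perp X_B\mid X_S,x_C$.

Consider the value of $\Lambda$ on a product of two entries of the matrix. It is a sum of two terms, according to which entry supplies $u_0=u_1=1$. Each term is zero or is a product over $i$ of sums of $y'_i-y_i$. The $i$th factor vanishes if $w_i\in S\cup C$, since then $y_i=y'_i$. It also vanishes if $w_i$ is summed out, by antisymmetry. Thus every $w_i$ lies in $A\cup B$.

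A nonzero value further requires that $u_0,u_1\notin S\cup C$ and that $x_C=z_C$. In particular $S\cup C\subseteq Z$. It also requires $A\not\subseteq Z$, since otherwise both rows of the minor would have to be indexed by $z_A$. Likewise $B\not\subseteq Z$.

Suppose a coordinate of $Z'$ lies outside $C$. Change it to obtain $z'$, moving $w_i$, and assume without loss of generality that $w_i\in A$. Both $z$ and $z'$ extend $x_C$. Every other variable outside $Z$ is joined to $w_i$ by a path avoiding $Z$, either at $z$ or at $z'$. Lemma 3.2(a) then gives $B\subseteq Z$, a contradiction. ∎

*Proof of Theorem 1.1(2).* Let $Z=\{Z_1,\dots,Z_t\}$, so that $p=2t+2$. Give $w_i$ the parent $Z_i$, and the hub $u_0$ if $Z_i=1$ and $u_1$ otherwise. Proposition 4.1 applies to every $z$ with $Z'=Z$. Therefore all $q^t$ contexts $z$ are needed.

Let $H$ be the union of the DAGs $G_x$, in the empty context. In $H$, the parents of $w_i$ are $Z_i,u_0,u_1$. For each $b\in[q]$, add the context $Z_1=\dots=Z_t=b$, with the DAG whose only edges point to each $w_i$ from its hub.

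Take a positive distribution that factors according to $H$. It satisfies the $b$th additional DAG exactly when each conditional table $f(w_i\mid Z_i=b,u_0,u_1)$ depends only on the hub. So these $q+1$ DAGs define $\mathcal M(\mathcal T)$. ∎

For $q=2$ and $t=1$, this is, up to relabeling, the four-variable counterexample of [ADV]. To raise the exponent, we let each hub depend on $d$ variables. Shared marker variables keep the number of defining DAGs linear in $d$.

*Proof of Theorem 1.1(4).* Let $Z$ consist of $t$ blocks $Z_i=(Z_{i1},\dots,Z_{id})$ and one marker $Y_c$ for each $c\in[q]^d$. Put $\varepsilon(c)=0$ if $\sum_hc_h\equiv0\pmod q$, and $\varepsilon(c)=1$ otherwise.

When $Z_i=c$, the parents of $w_i$ are the block $Z_i$, the marker $Y_c$, and, if $Y_c\ne1$, the hub $u_{\varepsilon(c)}$. This rule reads only parents, so it defines a CStree.

Any one coordinate of $c$ can be changed so as to change $\varepsilon(c)$. Set all markers to $2$, and apply Proposition 4.1 with $Z'$ the union of the blocks. The $q^{dt}$ values of the blocks give $q^{dt}$ distinct necessary contexts.

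Let $H$ be the DAG in which $Z$ is a clique, $u_0$ and $u_1$ have parent set $Z$, and the parents of $w_i$ are $Z_i$, all markers, $u_0$ and $u_1$. Take $H$ in the empty context. Obtain $qd+2$ further context DAGs from $H$ by removing the context variables and the following edges.

- For $h\in[d]$ and $b\in[q]$, use the context $Z_{1h}=\dots=Z_{th}=b$. Remove all edges $Y_c\to w_i$ with $c_h\ne b$.
- For $e\in\{0,1\}$, use the context in which $Y_c=1$ for all $c$ with $\varepsilon(c)=e$. Remove all edges $u_e\to w_i$.

Suppose a positive distribution factors according to $H$. Conditioning on part of $Z$ leaves the tables of the later variables unchanged. So each further DAG says precisely that, in its context, the tables of the $w_i$ do not depend on the removed parents.

The first family says that at $Z_i=c$, the table of $w_i$ depends on no marker except $Y_c$. Given this, the second family says that the table does not depend on $u_e$ if $\varepsilon(c)\ne e$ or $Y_c=1$. These are exactly the stages of $\mathcal T$. ∎

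**Remark 4.2.** The gap persists if the defining DAGs must be perfect. In either example, add the edge $u_0\to u_1$ to every DAG. Then add one perfect DAG stating that $u_0$ and $u_1$ are independent given all other variables. Since no table of a $w_i$ involves both hubs, the new family defines the same model.

## 5. Balanced vs. perfect: few defining DAGs

Let $\mathcal T$ be balanced, with model defined by $k$ context DAGs. Write $c_j\in[q]^{C_j}$ for their contexts. The *conflict set* of a context $y_P$ is
$$N(y_P)=\{j\in[k]: y_P\text{ and }c_j\text{ differ somewhere on }P\cap C_j\}.$$

**Lemma 5.1.** Let $(v,x_P)$ be a stage and let $y$ be an outcome.

(a) If $N(y_P)\supseteq N(x_P)$, then $\mathrm{pa}_v(y)\supseteq P$.

(b) If $N(y_P)=N(x_P)$, then $\mathrm{pa}_v(y)=P$.

(c) If $N(x_P)=[k]$, then $P=[v-1]$.

*Proof.* For $K\subseteq[v-1]$, let $f[y_K]$ be the distribution proportional to $1+\mathbf 1\{X_K=y_K,\ X_v=1\}$. Under it, the conditional distribution of $X_v$ given its predecessors is nonuniform exactly when $X_K=y_K$. Hence
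$$f[y_K]\in\mathcal M(\mathcal T)\ \Longrightarrow\ K\subseteq\mathrm{pa}_v(y).\tag{5.1}$$
Also $f[x_P]\in\mathcal M(\mathcal T)$, by Theorem 2.1 with one label set to $2$ and all others to $1$.

(a) If $j\in N(y_P)$, then $f[y_P]$ is uniform in the context $c_j$. Otherwise both $x_P$ and $y_P$ are consistent with $c_j$. The conditional distributions of $f[x_P]$ and $f[y_P]$ then differ only by relabeling values, which preserves every DAG model. So $f[y_P]$ satisfies all $k$ DAGs, and (5.1) applies.

(b) By (a), $Q=\mathrm{pa}_v(y)$ contains $P$. Obtain $y'$ from $y$ by substituting $x_P$. Then $N(y'_Q)=N(y_Q)$. Applying (a) to the stage $(v,y_Q)$ gives $Q\subseteq\mathrm{pa}_v(y')=P$.

(c) For any $x$ extending $x_P$, the distribution $f[x_{[v-1]}]$ is uniform in every context $c_j$. Apply (5.1). ∎

*Proof of Theorem 1.1(1).* Let $k\le q$. Stages with conflict set $[k]$ are covered by trivial cuts, by Lemma 5.1(c).

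Fix $N\subsetneq[k]$, and define an outcome $z$ as follows. Call a coordinate *forced* if it belongs to some $C_j$ with $j\notin N$, and give it its value in the first such $c_j$. Give every other coordinate a value that none of the contexts assigns to it. Such a value exists because $|N|<q$.

Let $(v,x_P)$ be a stage with conflict set $N$. It agrees with $z$ on the forced coordinates of $P$. At any other coordinate, $z$ conflicts with every context involving that coordinate, and all such contexts belong to $N$. Thus $N(z_P)=N$. By Lemma 5.1(b), $P=\mathrm{pa}_v(z)$, which depends only on $v$ and $N$.

Let $\Gamma$ be the set of forced coordinates in $P$, and let $D,E$ be the partition of the stage $(v,z_P)$. For $y$ extending $z_\Gamma$, obtain $y^*$ by substituting $z_P$. No coordinate loses a conflict, so $G_y\subseteq G_{y^*}$ by Lemma 5.1(a). Hence $G_y$ has no edge between $D$ and $E$.

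By Lemma 3.2(b), $X_D\perp\!\!\!\perp X_E\mid X_{P\setminus\Gamma},z_\Gamma$ is a cut. It covers every stage of $X_v$ with conflict set $N$. Lemma 3.3 gives $\alpha(\mathcal T)\le2^kp$. ∎

*Proof of Theorem 1.1(3).* Put $\delta=1/(50k)$. The stages of one variable are disjoint, so at most $q^{(1-\delta)p}$ of them have $|P|<(1-\delta)p$. Cover these by their own cuts.

For any other stage $s=(v,x_P)$, put $R=[p]\setminus P$, so that $|R|\le\delta p$. Extend $x_P$ to an outcome $x$ by ones. For $r\in R$, put $P_r=\mathrm{pa}_r(x)$ and $N_r=N(x_{P_r})$. Choose at most $k$ coordinates of $P_r$ that witness all conflicts in $N_r$. Let $\Omega$ be the union of the chosen coordinates, so that $|\Omega|\le p/50$. The *signature* of $s$ is
$$\bigl(v,\ R,\ \Omega,\ x_\Omega,\ (N_r)_{r\in R}\bigr).$$
There are at most $2^{0.15p}$ subsets of $[p]$ of size at most $p/50$. So the number of signatures is at most
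$$p\,2^{0.3p}(2q)^{p/50}\le p\,q^{p/2}.$$
It remains to cover all stages of one signature by a single cut.

First, the signature determines every $P_r$. Let $x'$ and $P'_r$ come from another stage with the same signature, and let $y$ equal $x$ on $P_r$ and $x'$ elsewhere. Then $N(y_{P'_r})\subseteq N_r$. Equality holds because $y$ agrees with $x'$ on $\Omega$. Lemma 5.1(b) gives $P'_r=\mathrm{pa}_r(y)=P_r$.

Consequently the signature determines the set
$$\Gamma=P\cap\Bigl(\Omega\cup\bigcup_{r\in R}\ \bigcup_{j\notin N_r}(P_r\cap C_j)\Bigr).$$
It also determines $x_\Gamma$, since $x$ agrees with $c_j$ on $P_r\cap C_j$ whenever $j\notin N_r$.

Let $y_P$ be any extension of $x_\Gamma$, and extend it by ones to $y$. Then $N(y_{P_r})=N_r$, so $\mathrm{pa}_r(y)=P_r$ for every $r\in R$. Since $R\supseteq\{v,\dots,p\}$, the pair $(v,y_P)$ is a stage with the same descendant set as $s$. Therefore
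$$X_{D(s)}\perp\!\!\!\perp X_{E(s)}\mid X_{P\setminus\Gamma},x_\Gamma$$
is a cut covering every stage with this signature. Lemma 3.3 finishes the proof. ∎

## 6. Balanced vs. perfect: the worst case

Let $\mathcal T$ be balanced. Call a stage $(v,x_P)$ *spare* if $v=1$, or if both of the following hold:

- $x_P$ consists of the context of a stage of some $X_j$ together with a value of $X_j$;
- $v$ is the first variable having a stage with context $x_P$.

**Lemma 6.1.** The own cuts of the non-spare stages generate $I_{\mathcal T}$.

*Proof.* In a perfect DAG, every parent of a vertex is either its last parent or a parent of its last parent. So descendants in the DAG are the same as descendants in the forest of last-parent edges.

We show by induction on $v$ that the swaps of a spare stage $s=(v,x_P)$ are compositions of swaps of non-spare stages. Lemma 3.3 then applies.

The sets $D$ of the stages with empty context partition $[p]$, and only the stage of $X_1$ among them is spare. Swapping all coordinates does not change a monomial, so the case $v=1$ follows.

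For $v>1$, let $s'$ be the stage of $X_j$ in the definition, so that $j=\max P$. At an outcome in $s$, any vertex with last parent $j$ has all its parents in $P$. These vertices and their stages $s_1,\dots,s_m$ are therefore the same throughout $s$. The only spare stage among them is $s$, and
$$D(s')=\{j\}\sqcup D(s_1)\sqcup\dots\sqcup D(s_m).$$
Two outcomes in $s$ agree at $j$. To swap them on $D(s)$, swap on $D(s')$ and then swap back on each of the other sets $D(s_i)$. The induction hypothesis handles $s'$ if it is spare. ∎

*Proof of Theorem 1.2.* **Upper bound.** Suppose $x$ lies in exactly $r$ non-spare stages, and put $F_j=\mathrm{pa}_j(x)\cup\{j\}$. The spare stages at $x$ with $v>1$ correspond bijectively to the sets $F_j$ that are parent sets in $G_x$. So exactly $r+1$ of the sets $F_j$ are not parent sets.

Each of these is a maximal clique. Otherwise, the first vertex outside $F_j$ adjacent to all of $F_j$ would come after $j$ and would have parent set exactly $F_j$.

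The maximal cliques of a chordal graph have a running intersection ordering that starts at any chosen one [La, Ch. 2]. Each later clique contributes a new vertex. Hence every clique of $G_x$ has at most $p-r$ vertices, and every parent set has at most $p-r-1$.

A stage $(v,x_P)$ contains $q^{p-|P|}$ outcomes. The number of non-spare stages is therefore
$$q^{-p}\sum_x\ \sum_{v\text{ non-spare at }x}q^{|\mathrm{pa}_v(x)|}\ \le\ \max_{r\in\mathbb Z_{\ge0}}\,r\,q^{p-r-1}=q^{p-2}.$$
By Lemma 6.1, this bounds $\alpha(\mathcal T)$.

**Lower bound.** Let $n=p-1\ge4$. We first construct a perfect matching of the cube $\{0,1\}^n$ that contains no two opposite sides of a square.

Identify the graph of $\{0,1\}^4$ with the grid on the torus $\mathbb Z_4^2$. Its squares are the unit squares, the rows and the columns. Match $(a,b)$ with $(a+1,b)$ when $a-b\equiv0$, and with $(a,b+1)$ when $a-b\equiv3$. This is the herringbone domino tiling. Each row and column contains one domino, and parallel dominoes in adjacent lines are offset. The translate by $(2,0)$ is a second such matching, disjoint from the first. For $n>4$, use one or the other according to the parity of the remaining coordinates.

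Fix a surjection $\pi:[q]\to\{0,1\}$. Let $i(x)$ be the direction of the matching edge at $(\pi(x_1),\dots,\pi(x_n))$. Changing coordinate $i(x)$ preserves $i(x)$, while changing the $\pi$-value of any other coordinate in $[n]$ changes it. Let $G_x$ be the complete DAG without the edge $i(x)\to p$. This defines a balanced CStree in which $X_p$ has $q^{p-2}$ stages.

Consider a valid statement with $A,B$ nonempty. By Lemma 3.2(a), we have $A\cup B=\{i,p\}$, all other variables lie in $S\cup C$, and $i(x)=i$ throughout the context. The last condition forces $S=\varnothing$. So, up to symmetry, the only such statements are the $q^{p-2}$ stage statements of $X_p$, and their contexts are distinct.

None of these contexts can be omitted from a defining family. Splitting the corresponding stage into singletons gives a larger model that satisfies all the other statements. ∎

## 7. Balanced vs. perfect: minimal contexts

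No stage context fixes $X_p$. Thus $\mathcal J(\mathcal T)$ is invariant under permuting the values of $X_p$, and absorption removes $X_p$ from any context. This proves the upper bound in Theorem 1.3.

For the lower bound, we build a model in which a statement selects counting tests through the variables that it sums out. For almost every context, some selection detects the release of any fixed variable.

We use the following consequence of random coloring. Given at most $F$ sets of size at least $m$, with $FNe^{-m/N}<1$, there is a coloring with $N$ colors in which every set receives every color.

**7.1. The construction.** Put
$$g=\lceil\ln p\rceil,\qquad \kappa=\lceil c\ln\ln p\rceil,\qquad \ell=4(q+1)\kappa,$$
where $c$ is a large constant depending on $q$. Order the variables in blocks as
$$Z_1,\ Z_2,\ (W_1,A_1,B_1),\ \dots,\ (W_n,A_n,B_n),\ X_p.$$
Each triple is a *piece*, and its three blocks have size $\ell$. Choose $n$ so that $Z_1$ and $Z_2$ have sizes between $6(q+1)\ell$ and $6(q+1)\ell+3\ell$. In every $G_x$, the set $Z=Z_1\cup Z_2$ is a clique, and its members are parents of all later variables.

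The other edges come from *gadgets*. A gadget at piece $t$ has a *key* $L=\{w_1<\dots<w_\kappa\}\subseteq W_t$, an index $j\in[\ell]$, and an *instruction*. Let $a$ and $b$ be the $j$th variables of $A_t$ and $B_t$.

The instruction specifies integers $0\le\nu,\nu'\le|Z|$ and one option from the following table. An earlier piece $t'$ is specified by its offset, with $0<t-t'<2g$.

| Tested set $K$ | Reader $r$ | End $e$ |
|---|---|---|
| $W_t\setminus L$, $W_{t'}$, $Z_1$ or $Z_2$ | $b$ | $a$ |
| $B_{t'}$ with at most one variable removed | $b$ | $a$ |
| $A_{t'}$ with at most one variable removed | $a$ | $b$ |
| $A_n\setminus\{a\}$, only for $t=n$ | $b$ | $a$ |
| $B_n\setminus\{b\}$, only for $t=n$ | $p$ | $a$ |

The gadget has the following edges, all directed along the variable order:

- a clique on $(K\setminus Z)\cup\{w_1\}$;
- the path $w_1\to\dots\to w_\kappa\to e$;
- all edges from $K\setminus Z$ to $r$;
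- the *switch* $w_1\to r$, present exactly when fewer than $\nu$ coordinates of $x_K$ equal $1$, or fewer than $\nu'$ differ from $1$.

A *program* is a list of $14$ instructions. There are $O(g\ell^3)$ instructions, and hence at most $(\ln p)^{14+o(1)}$ programs. Identify keys with $\kappa$-subsets of $[\ell]$. A set of size $2\kappa$ contains at least $2^\kappa\ge(\ln p)^{15}$ keys. So we can color keys by programs in such a way that every $2\kappa$-subset of $[\ell]$ contains a key of every color.

A *mode* consists of a residue modulo $2g$, a key, an index $j$, and a position in the program of that key. It installs the resulting gadget at every piece in that residue class where the instruction makes sense. These gadgets are vertex-disjoint outside $Z$.

The number $N$ of modes is at most $28g\ell2^\ell\le4^\ell$. Identify the modes with $\mathbb Z/N$. By random coloring, choose maps $h_i:[q]^{Z_i}\to\mathbb Z/N$ that are onto on every subcube with $3\ell$ free coordinates. Define $G_x$ using the mode
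$$h_1(x_{Z_1})+h_2(x_{Z_2}).$$

Each parent set is determined by $x_Z$ and, for a reader, by $x_K$. All these variables are parents, so we have defined a CStree. Every parent set is a clique, so the tree is balanced. Parent sets have size $O(\ell)$, so there are at most $pq^{O(\ell)}=p(\log p)^{O(1)}$ stages.

**7.2. Typical contexts.** Choose $x_C$ uniformly among the $(q+1)^{p-1}$ contexts with $C\subseteq[p-1]$. Each of these variables is free, independently, with probability $1/(q+1)$.

Call piece $t$ *good* if $W_t$ has at least $2\kappa$ free variables and, for some index $j_t$, the $j_t$th variables of $A_t$ and $B_t$ are both free. By the Chernoff bound, a piece is bad with probability at most
$$e^{-\kappa/2}+e^{-4\kappa/(q+1)}\le(\ln p)^{-2}.$$

Divide the pieces into consecutive groups of $g$, allowing the first group to be shorter. Call $x_C$ *typical* if:

- each $Z_i$ has at least $3\ell$ free variables;
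- at least half the pieces in each group after the first are good;
- all pieces in the last group are good.

The probability of failure is at most
$$2e^{-3\ell/4}+p\,2^g(\ln p)^{-g}+g(\ln p)^{-2}=O(1/\log p).$$
The next proposition therefore completes the proof of Theorem 1.3.

**Proposition 7.1.** Every typical context is minimal.

*Proof.* **Choosing the statement.** Let $A$ consist of the $j_t$th variable of $A_t$ for each good piece $t$. Let $B$ consist of the corresponding variables of the blocks $B_t$, together with $p$.

Give every piece before $n$ a later good *supervisor*. Distribute the pieces of each group except the last among the good pieces of the next group, at most two to each. In the last group, let each piece be supervised by its successor. Supervisors are at distance less than $2g$, and each supervises at most three pieces.

Assign the following blocks to a good piece $t$:

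- its own block $W_t$;
- for each piece $t'$ that it supervises, $A_{t'}$ and $B_{t'}$, and also $W_{t'}$ if $t'$ is bad;
- $Z_1,Z_2,A_n,B_n$, if $t=n$.

Every block is assigned, and no piece receives more than $14$.

Write one instruction for each assigned block. Its tested set is the block with any member of $A\cup B$ removed, except that for $W_t$ we use the option $W_t\setminus L$. Its numbers $\nu$ and $\nu'$ count the variables of the block that $x_C$ fixes to $1$ and to other values, respectively. These instructions do not depend on the choice of keys. Repeat instructions as needed to form a program.

Choose a key $L_t$ with this program among the free variables of $W_t$. Put $M=\bigcup_tL_t$, and let $S=[p]\setminus(A\cup B\cup C\cup M)$. We show that minimality is witnessed by
$$X_A\perp\!\!\!\perp X_B\mid X_S,x_C.\tag{7.1}$$

Call a gadget *intended* if it lies at a good piece $t$ and has key $L_t$, index $j_t$, and an instruction from the program of $L_t$. The tested set of an intended gadget lies in $S\cup C$, and its switch is absent throughout the context. Every variable in $C$ is tested by an intended gadget.

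**The statement lies in $\mathcal J(\mathcal T)$.** Fix $x_S$. Since $Z\subseteq S\cup C$, this fixes the mode. Let $G$ be the union of the skeletons of all $G_x$ with $x$ extending $x_Sx_C$, restricted to $A\cup B\cup M$. A path from $A$ to $B$ in $G$ would lie in a single gadget.

In that gadget, $Q=(K\setminus Z)\cup\{r\}$ does not meet both $A$ and $B$. This is immediate except in the fourth row of the table. There, $r\in B$ forces $j=j_n$, and then $K$ misses $A$.

The key misses $A\cup B$, so the path must join $e$ to $Q$ and pass through the whole key. Since $e\in A\cup B$, the piece $t$ is good and $j=j_t$. Since $L\subseteq M$, we have $L=L_t$. The gadget is therefore intended. But then $w_1$ has no neighbor in $Q$ in the graph $G$, a contradiction.

Apply Lemma 3.2(b), with $U$ the union of the components of $G$ that meet $A$. Decomposition gives $X_A\perp\!\!\!\perp X_B\mid x_Sx_C$. Absorption over all $x_S$ gives (7.1).

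**No variable can be absorbed.** Let $w\in T\subseteq C$, and take an intended gadget whose tested set $K$ contains $w$. We construct an outcome that agrees with $x_C$ on $C\setminus\{w\}$.

If $x_w=1$, set $w$ and the free variables of $K$ to $2$. Otherwise set them all to $1$. In either case one of the two counts falls below its threshold. At least one of $Z_1,Z_2$ is disjoint from $K$. Use its free variables to select a mode that installs this gadget.

At the resulting outcome the switch is present, so $r,w_1,\dots,w_\kappa,e$ is a path between $A$ and $B$ that avoids $S\cup C$. By Lemma 3.2(a), the statement $X_A\perp\!\!\!\perp X_B\mid X_{S\cup T},x_{C\setminus T}$ is not valid. Hence it does not lie in $\mathcal J(\mathcal T)$. ∎

**Remark 7.2.** The witnesses (7.1) are not saturated. By Lemma 3.3, this tree has $\alpha(\mathcal T)\le p(\log p)^{O(1)}$, so indexing DAGs by stages is exponentially more economical here than indexing them by minimal contexts.

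Most of these minimal contexts fix linearly many variables, while stage contexts fix only $O(\log\log p)$. So a minimal context, as defined in §2.2, need not be contained in a stage context. This is contrary to the last assertion of Lemma 3.2 in the January 2022 version of [DS1].
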